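# The query exponents of k-term, read-k and inductive-read-k linear combinations of monotone terms, for fixed k

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many function value queries are needed to identify a linear combination of monotone terms on $\{0,1\}^n$ with coefficients in an arbitrary field. Write $q(n,j)=\sum_{i=0}^{j}\binom ni$. Nakamura and Abe showed that $q(n,\lfloor\log k\rfloor+1)$ queries suffice for the $k$-term subclass, that $q(n,\lfloor\log k\rfloor+2)$ suffice for the read-$k$ and inductive-read-$k$ subclasses, and that $q(n,\lfloor\log k\rfloor)$ are necessary. We prove that when $k+1$ is a power of two, no deterministic algorithm improves their $k$-term or inductive-read-$k$ bound by even one query.

For every fixed $k$, with $d=\lfloor\log(k+1)\rfloor$, we show that the deterministic query complexities of these two subclasses are $(c_k+o(1))\binom nd$ and $(c_k+o(1))\binom n{d+1}$. Here $c_k=2$ if $k+2$ is a power of two, and $c_k=1$ otherwise. The complexity of the read-$k$ subclass is $\Theta(n^d)$ for every fixed $k\ge3$. For $k\le2$ it lies between $n$ and $O(n^{1+\varepsilon})$, for every $\varepsilon>0$. For fixed $k$, these upper bounds are attained in deterministic polynomial time. The lower bounds also hold, up to a constant factor, for bounded-error randomized algorithms.

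## 1. Introduction

A linear combination of monotone terms is a multilinear polynomial in Boolean variables. We study its exact identification from values at Boolean assignments chosen by the learner. The coefficients lie in an arbitrary field, so satisfied terms can cancel, and the degree is unrestricted.

Nakamura and Abe [13], extending work of Clausen et al. [6], Roth and Benedek [14], and Hellerstein and Warmuth [10], treated three nested subclasses:

- a *$k$-term* function has at most $k$ terms;
- in a *read-$k$* function, each variable occurs in at most $k$ terms;
- in an *inductive-read-$k$* function, each variable is the last variable of at most $k$ terms.

For fixed $k$, their upper and lower bounds differ by a factor of order $n$ for the first subclass and $n^2$ for the other two. Their algorithms for these problems are nonadaptive. It is therefore natural to ask how much an adaptive learner can save. We show that the answer is governed by $d=\lfloor\log(k+1)\rfloor$, rather than by $\lfloor\log k\rfloor$.

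If $k=2^d-1$, nothing can be saved for the $k$-term and inductive-read-$k$ subclasses. A deterministic learner needs exactly $q(n,d)$ and $q(n,d+1)$ queries, which are the numbers used in [13]. For every other fixed $k$, a factor of order $n$ can be saved for both subclasses, and we determine the optimal leading constants.

The read-$k$ subclass behaves differently. Its members can have $\Omega(n)$ terms, and the best bound known to us is the one inherited from the inductive-read-$k$ subclass. We show that for fixed $k\ge3$ its complexity is $\Theta(n^d)$, the same order as for functions with only $k$ terms in all. This saves a factor of order $n^2$ over [10, 13], or of order $n$ when $k+1$ is a power of two. The main tool is an explicit set of $O(n^{\lfloor\log k\rfloor})$ assignments, for fixed $k\ge4$, on which no nonzero read-$k$ function vanishes identically. This size is optimal up to a constant factor.

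Section 5 compares these bounds with earlier and later work.

## 2. Preliminaries

Fix a field $K$ and let $A_n=\{x_1,\dots,x_n\}$. We identify a monotone term with its set of variables. Every function $F:\{0,1\}^n\to K$ is a unique linear combination of monotone terms, and the *terms of $F$* are those with nonzero coefficients. The *last variable* of a nonconstant term is the one of greatest index. A variable *splits* $F$ if it occurs in some but not all terms of $F$.

For $S\subseteq A_n$, the assignment $0_S$ sets the variables of $S$ to $0$ and all others to $1$. The assignment $1_S$ does the opposite. Let $Q(n,j)$ be the family of subsets of $A_n$ of size at most $j$, so that $|Q(n,j)|=q(n,j)$. The *$j$-table* of $F$ is the list of values $F(0_S)$ for $S\in Q(n,j)$. A set of assignments is a *test set* for a class if every nonzero member of the class is nonzero at one of them.

The *complexity* of a class is the least worst-case number of queries made by a deterministic adaptive algorithm that identifies each of its members. The learner knows $n$ and $k\ge1$. Field operations take unit time, and logarithms are binary. Throughout,

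$$l=\lfloor\log k\rfloor,\qquad d=\lfloor\log(k+1)\rfloor,\qquad\text{so that}\qquad 2^d-1\le k\le 2^{d+1}-2 .$$

We put $c_k=2$ if $k=2^{d+1}-2$, and $c_k=1$ otherwise. Constants in asymptotic notation may depend on the parameters declared fixed, but never on $K$.

We use the following known fact. It is due to [6, 14] for finite fields and is Lemma 4.1 of [13] in general.

**Lemma 2.1.** *Let $j\ge0$. A nonzero function with fewer than $2^{j+1}$ terms has a nonzero $j$-table.*

## 3. The k-term and inductive-read-k subclasses

### 3.1. An adaptive learning algorithm

By Lemma 2.1, the $j$-table determines a function known to have at most $2^j-1$ terms. With twice as many terms it need not determine the function, but it still reveals a splitting variable. Procedure Split (Fig. 1) uses this variable to divide the target into two parts. As in procedure Identify of [13], it learns the first part and then subtracts it to gain access to the second.

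```
procedure Split(G, j)          (the j-table of G is known)
begin
  apply Lemma 3.1 to the j-table of G
  if it yields G then return(G)
  x := the splitting variable that it yields
  query the j-table of G|x=0
  H := Split(G|x=0, j)
  return(H + Split(G - H, j))
end
```
Fig. 1. Procedure Split.

**Theorem 3.1.** *Over any field, the following hold.*

1. *If $j\ge1$ and $k\le2^{j+1}-2$, then the $k$-term subclass can be learned with at most $k\,q(n,j)$ queries.*
2. *For fixed $k$, it can be learned with $c_k\,q(n,d)+O(n^{d-1})$ queries.*

*Both algorithms are deterministic, and run in polynomial time for fixed $k$ and $j$.*

**Proof (part 1).** We first justify the opening step of the procedure.

**Lemma 3.1.** *Let $j\ge1$, and let $G$ have at most $2^{j+1}-2$ terms. From the $j$-table of $G$ one can compute either $G$ or a variable that splits $G$.*

**Proof.** Let $U$ be the set of variables $x$ such that $G(0_S)=0$ whenever $x\in S\in Q(n,j)$. If $x\notin U$, then some term of $G$ avoids $x$. If moreover $G(0_S)\ne G(0_{S-\{x\}})$ for some $S\in Q(n,j)$, then some term contains $x$, and we output $x$.

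Suppose there is no such variable. Then, for $S\in Q(n,j)$, the value $G(0_S)$ is $0$ if $S$ meets $U$, and is $a=G(0_\emptyset)$ otherwise. Hence $G-a\prod_{x\in U}x$ has a zero $j$-table. It has at most $2^{j+1}-1$ terms, so it is zero by Lemma 2.1. □

**Proof of Theorem 3.1 (part 1 continued).** Query the $j$-table of the target $F$ and call Split$(F,j)$. Each split partitions the current terms into two nonempty sets. So the procedure is correct by induction, and it makes at most $k-1$ splits.

Every function in the recursion is obtained from $F$ by setting some variables to $0$ and subtracting a known function. Each of its values therefore costs one query. A split requires only one new table, because the table of $G-H$ can be computed from that of $G$. Thus at most $k$ tables are queried. □

**Proof of Theorem 3.1 (part 2).** The smaller side of a split can be learned from smaller tables. We do not know which side is smaller, so we try both. A subroutine may then be called on a function that violates its assumption. If it exceeds the query or time bound valid for legal inputs, or returns more than $k$ terms, we stop it and take its output to be $0$.

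**Claim 3.1.** *Let $s\le\min(k,2^{d+1}-3)$. An $s$-term function $G$ whose $d$-table is known can be identified from $O(n^{d-1})$ further values.*

**Proof.** We use induction on $s$. If $s\le1$, no variable splits $G$, so Lemma 3.1 yields $G$.

Let $s\ge2$, which implies $d\ge2$. We may assume that Lemma 3.1 yields a splitting variable $x$. Put $G_0=G|_{x=0}$ and $G_1=G-G_0$. Each has at most $s-1$ terms, and one has at most $\lfloor s/2\rfloor\le2^d-2$ terms. A value of either costs at most two values of $G$.

Run the algorithm of part 1 on both, with $j=d-1$ and term bound $2^d-2$. This costs $O(n^{d-1})$ values and gives $H_0,H_1$, with $H_i=G_i$ for at least one $i$. The $d$-tables of $G-H_0$ and $G-H_1$ are known. Apply the procedure for $s-1$ to these two functions, obtaining $H_0'$ and $H_1'$. At least one of $H_0+H_0'$ and $H_1+H_1'$ equals $G$.

If these candidates differ, let $t$ be an inclusion-minimal term of their difference. They disagree at $1_t$, so one more value decides between them. The cost $r_s$ satisfies $r_s\le2r_{s-1}+O(n^{d-1})$, and $s$ is bounded. □

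If $k\le2^{d+1}-3$, query the $d$-table of $F$ and apply the claim. If $k=2^{d+1}-2$, query the $d$-table and apply Lemma 3.1. When it yields a splitting variable $x$, also query the $d$-table of $F|_{x=0}$. Now $F|_{x=0}$ and $F-F|_{x=0}$ have known $d$-tables and at most $k-1$ terms each, so the claim applies to both. □

### 3.2. Extension to the inductive-read-k subclass

**Theorem 3.2.** *Over any field, the inductive-read-$k$ subclass can be learned with at most $k\,q(n,d+1)$ queries. For fixed $k$, it can be learned in deterministic polynomial time with $c_k\binom n{d+1}+O(n^d)$ queries.*

**Proof.** Write $F=a+\sum_{m=1}^n x_mP_m$, where $P_m$ is a $k$-term function of $A_{m-1}$. One query gives $a$. Once $P_1,\dots,P_{m-1}$ are known, a value of $P_m$ costs one query: set $x_m=1$ and $x_{m+1}=\dots=x_n=0$, and subtract the known part. Learn $P_1,\dots,P_n$ in turn by Theorem 3.1. Both bounds follow from the identity $\sum_{m=1}^n q(m-1,d)=q(n,d+1)-1$. □

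### 3.3. Matching lower bounds

The adversary of [13, 14] answers every query with $0$. Ours answers according to a nonzero function $H$, chosen to cancel terms in all the alternative targets at once.

**Theorem 3.3.** *Let $n\ge2$ and $k\ge1$, and let the field be arbitrary.*

1. *The $k$-term subclass has complexity at least $q(n,d)$.*
2. *The inductive-read-$k$ subclass has complexity at least $q(n,d+1)$.*
3. *If $k=2^{d+1}-2$, these complexities are at least $2q(n-1,d)$ and $2q(n-1,d+1)$, respectively.*

*A randomized learner with error probability at most $\delta<1/2$ makes, on some target, an expected number of queries at least $1-2\delta$ times the corresponding bound.*

**Proof.** We use a standard adversary argument (cf. Angluin [1]). A *star of size $N$* in a class consists of members $H,F_1,\dots,F_N$ such that the sets $\{c:F_i(c)\ne H(c)\}$ are nonempty and pairwise disjoint.

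Let $\pi_i$ be the probability that a learner, run on $H$, queries the $i$th of these sets. With probability at least $1-\delta-\pi_i$ it outputs $H$ without doing so. With the same random choices it also outputs $H$ on the target $F_i$. Hence $\pi_i\ge1-2\delta$, and the expected number of queries on $H$ is at least $(1-2\delta)N$. The deterministic case is $\delta=0$. It remains to construct the stars.

Let $p_m=x_1\cdots x_m$. For $S\subseteq A_m$ let

$$E_{S,m}=\prod_{x\in S}(x-1)\prod_{x\in A_m-S}x .$$

This function has $2^{|S|}$ terms, among them $p_m$ with coefficient $1$. Also,

$$E_{S,m}(0_T)\neq0\iff T\cap A_m=S. \tag{1}$$

*Part 1.* Take $H=p_n$ and $F_S=p_n-E_{S,n}$ for $S\in Q(n,d)$. The term $p_n$ cancels, so $F_S$ has at most $2^d-1\le k$ terms. By (1), it differs from $H$ exactly at $0_S$.

*Part 2.* For $S\in Q(n,d+1)$, let $m(S)=n$ if $|S|\le d$, and let $m(S)$ be the greatest index in $S$ if $|S|=d+1$. Take

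$$H=\sum_{i=1}^n(-1)^ip_i,\qquad F_S=H-(-1)^{m(S)}E_{S,m(S)} .$$

If $|S|\le d$, then $F_S$ differs from $H$ exactly at $0_S$. If $|S|=d+1$, it differs exactly at those $0_T$ for which $S$ consists of the first $d+1$ elements of $T$. These sets of assignments are nonempty and pairwise disjoint.

The function $H$ is inductive-read-$1$. To check $F_S$, write $m=m(S)$ and fix $i\ge1$. If $E_{S,m}$ has no term with last variable $x_i$, then $F_S$ has exactly one such term.

Otherwise $i\le m$ and $x_{i+1},\dots,x_m\in S$. In this case $E_{S,m}$ has $2^{|S\cap A_{i-1}|}\le2^d$ terms with last variable $x_i$. One of them is $p_i$, with coefficient $(-1)^{m-i}$. The coefficient of $p_i$ in $F_S$ is therefore

$$(-1)^i-(-1)^m(-1)^{m-i}=0 ,$$

and at most $2^d-1\le k$ such terms remain. Thus $F_S$ is inductive-read-$k$.

*Part 3.* Take either star $H,F_1,\dots,F_N$ above, for the parameter $2^d-1=k/2$, on the variables $x_2,\dots,x_n$. Put

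$$H^*=(1-x_1)H,\qquad F_i'=(1-x_1)F_i,\qquad F_i''=H-x_1F_i .$$

Each of these has the form $P-x_1P'$, with $P$ and $P'$ in the subclass for $k/2$. So each lies in the subclass for $k$. Moreover,

$$F_i'-H^*=(1-x_1)(F_i-H),\qquad F_i''-H^*=-x_1(F_i-H).$$

We therefore have a star of size $2N$. □

**Corollary 3.1.** *Over any field and for fixed $k$, the complexities of the $k$-term and inductive-read-$k$ subclasses are*

$$c_k\binom nd+O(n^{d-1})\qquad\text{and}\qquad c_k\binom n{d+1}+O(n^d).$$

*If $k=2^d-1$, they are exactly $q(n,d)$ and $q(n,d+1)$ for every $n\ge2$.*

**Proof.** The first statement combines Theorems 3.1–3.3. Theorems 4.1 and 4.2 of [13] learn the two subclasses over any field with $q(n,l+1)$ and $q(n,l+2)$ queries. If $k=2^d-1$, then $d=l+1$, so these numbers equal our lower bounds. □

## 4. The read-k subclass

Every $k$-term function is read-$k$, so the lower bound $q(n,d)$ applies to this subclass. To match it, we first construct a small test set and then show how to extract terms from it.

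### 4.1. An explicit test set

Let $k<2^{j+1}$. One can test a read-$k$ function for zero by applying Lemma 2.1 to the terms containing each variable in turn. This uses $Q(n,j+1)$. The next theorem removes the factor $n$ spent on choosing the variable.

**Theorem 4.1.** *Fix $j\ge1$, $k<2^{j+1}$ and $\varepsilon>0$. In deterministic polynomial time one can construct a set of assignments that is a test set for the read-$k$ subclass over every field. Its size is $O(n^j)$ if $j\ge2$, and $O(n^{1+\varepsilon})$ if $j=1$.*

For $2^j\le k<2^{j+1}$, the functions $E_{S,n}$ with $S\in Q(n,j)$ show that at least $q(n,j)$ assignments are necessary.

**Proof.** Call a function *separated on* a set $B$ of variables if the sets $t\cap B$, as $t$ ranges over its terms, are pairwise equal or disjoint. We prove two lemmas. The first reduces the problem to separated functions, and the second gives those functions a test set of nearly linear size.

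By adding dummy variables, assume that $n$ is a power of two. For each $b=1,2,4,\dots,n$, divide $A_n$ into $n/b$ consecutive intervals of length $b$, called *$b$-blocks*. For $W\subseteq A_n$, let $F^W$ be obtained from $F$ by setting the variables outside $W$ to $1$. Each term of $F^W$ is $t\cap W$ for some term $t$ of $F$. So this operation preserves both being read-$k$ and being separated on a set.

**Lemma 4.1.** *Let $F\ne0$ be read-$k$, with $k<2^{j+1}$ and $j\ge1$, and suppose that its $j$-table is zero. Then for some $b\ge2$ there is a union $W$ of at most $j$ of the $b$-blocks such that $F^W$ is nonzero and is separated on every $(b/2)$-block.*

**Proof.** Let $b$ be the least block size for which $F(0_S)\ne0$ for some set $S$ covered by at most $j$ of the $b$-blocks. It exists because $b=n$ qualifies, and $b\ge2$ by assumption. Let $W$ be the union of the covering blocks. Then $F^W\ne0$.

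Suppose that $F$ is not separated on some $(b/2)$-block $B$. Then there are $x,y\in B$ such that one term contains both and another contains $x$ but not $y$. Write

$$F=G_0+yG_1+xG_2+xyG_3,$$

where no $G_i$ involves $x$ or $y$. Both $G_2$ and $G_3$ are nonzero, and together they have at most $k$ terms. So one of them has fewer than $2^j$ terms. By Lemma 2.1, it is nonzero at $0_{S'}$ for some $S'\subseteq A_n-\{x,y\}$ with $|S'|\le j-1$.

Fixing all variables other than $x,y$ according to $0_{S'}$ thus leaves a nonzero function of $x$ and $y$. Hence $F(0_S)\ne0$ for some $S\subseteq S'\cup\{x,y\}$. Since $x$ and $y$ share a block, $S$ is covered by at most $j$ of the $(b/2)$-blocks. This contradicts the choice of $b$. □

For the second lemma we need two known constructions.

**(E1)** (Guruswami, Umans and Vadhan [9, Theorem 1.3].) Fix $\alpha,\eta>0$. For $2\le\kappa\le h$, one can construct in time polynomial in $h$ a bipartite multigraph with the following properties. It has $h$ left vertices, left degree $D\le(\log 2h)^{O(1)}$, and at most $D^2\kappa^{1+\alpha}$ right vertices. Every set $M$ of at most $\kappa$ left vertices has at least $(1-\eta)D|M|$ neighbors.

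**(E2)** For every perfect square $m$ and $0<\lambda<1$, one can construct in time polynomial in $m$ and $1/\lambda$ a regular multigraph on $m$ vertices, of degree $O(\lambda^{-17})$, with the following property. If a vertex set has density at least $\rho$, then the vertices with no neighbor in it have density at most $\lambda^2/\rho$.

To obtain (E2), start from the 8-regular Margulis–Gabber–Galil graph, whose nontrivial eigenvalues have absolute value at most $5\sqrt2$. Take its least power whose normalized nontrivial eigenvalues are bounded in absolute value by $\lambda$, and apply the expander mixing lemma (see [11]). The use of expanding graphs to build families of isolating sets is also known; see Indyk [12].

**Lemma 4.2.** *Fix $k,r\ge1$ and $\varepsilon>0$. Let $B_1,\dots,B_r$ be disjoint sets of $h$ variables each. Consider the read-$k$ functions of these variables that are separated on every $B_i$. They have a test set of size $O(h^{1+\varepsilon})$ that is independent of the field and can be constructed in time polynomial in $h$.*

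**Proof.** For bounded $h$, use all assignments. So let $h$ be large, and let $G$ be a nonzero function of the stated kind. Any assignment detects a nonzero constant, so assume that $G$ is not constant.

Call the nonempty sets $t\cap B_i$, for terms $t$ of $G$, *cells*. A term that meets a cell contains it. Let $Y$ be a largest cell, and let $P$ be the part of $G$ consisting of the terms that contain $Y$. Then $P$ is nonzero, has at most $k$ terms, and satisfies

$$P=G-G|_{y=0}\qquad\text{for every }y\in Y. \tag{2}$$

Let $M_{i,1},\dots,M_{i,s_i}$, where $s_i\le k$, be the cells in $B_i$ that occur in $P$, in nondecreasing order of size. For $1\le a\le s_i$, call $Z\subseteq B_i$ *good for $(i,a)$* if it meets $M_{i,a}$ and misses $M_{i,1},\dots,M_{i,a-1}$.

A *probe* consists of a variable $y$ and sets $Z_{i,a}\subseteq B_i$ for $1\le i\le r$ and $1\le a\le k$. It is *good* if $y\in Y$ and $Z_{i,a}$ is good for $(i,a)$ whenever $a\le s_i$. Put $Z_{i,0}=\emptyset$. The *assignments of the probe* are $0_Z$ and $0_{Z\cup\{y\}}$ for all sets

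$$Z=Z_{1,a_1}\cup\dots\cup Z_{r,a_r},\qquad 0\le a_1,\dots,a_r\le k .$$

There are at most $2(k+1)^r$ of them.

**Claim 4.1.** *$G$ is nonzero at some assignment of any good probe.*

**Proof.** Let $g_{i,0}=1$ and $g_{i,a}=1-\prod_{x\in M_{i,a}}x$ for $1\le a\le s_i$. Consider the matrix whose $(a,a')$ entry is $g_{i,a'}(0_{Z_{i,a}})$, for $0\le a,a'\le s_i$. Its row $0$ is $(1,0,\dots,0)$. Deleting row $0$ and column $0$ leaves a triangular matrix with ones on the diagonal. So the matrix is invertible over every field, and so is the Kronecker product of these $r$ matrices.

Now $P$ is a nonzero linear combination of the products $g_{1,a_1}\cdots g_{r,a_r}$. Hence $P(0_Z)\ne0$ for one of the sets $Z$ above. By (2), $G(0_Z)\ne G(0_{Z\cup\{y\}})$, so one of these two values is nonzero. □

**Proof of Lemma 4.2 (continued).** It remains to list $O(h^{1+\varepsilon})$ probes, without knowing $G$, so that one of them is good.

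Put $\alpha=\varepsilon/(40kr)$ and $\eta=1/(2k)$. Let $\beta$ be the least power of four that is at least $h^{2\alpha}$, and put $\rho=1/(2\beta)$. For each power of four $u\le h$, including $u=1$, construct two graphs.

- Let $\Gamma_u$ be the graph of (E1) with $\kappa=\min(h,4ku)$. For large $h$, its left degree is at most $\beta$ and it has at most $\beta u$ right vertices. Add isolated vertices to make its right side $\{0,\dots,\beta u-1\}$. Identify its left side with each $B_i$.
- Let $X_u$ be the graph of (E2) on $\{0,\dots,\beta u-1\}$, with $\lambda=\rho/(2kr)$.

Suppose that $M$ and $R$ are disjoint sets of left vertices of $\Gamma_u$, with $u\le|M|<4u$ and $|R|\le(k-1)|M|$. Then $|M\cup R|\le\kappa$. So the number of right vertices adjacent to $M$ but not to $R$ is at least

$$(1-\eta)D(|M|+|R|)-D|R|\ \ge\ D|M|(1-\eta k)\ \ge\ u/2 . \tag{3}$$

These vertices therefore have density at least $\rho$.

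We list one probe for each way of choosing

- a power of four $w\le h$, a variable $y$, and a neighbor $z$ of $y$ in $\Gamma_w$;
- for each pair $(i,a)$, a power of four $u_{i,a}\le w$ and a neighbor $z_{i,a}$ of $z$ in $X_w$.

The set $Z_{i,a}$ consists of the variables of $B_i$ that are adjacent in $\Gamma_{u_{i,a}}$ to the vertex $z_{i,a}\bmod\beta u_{i,a}$. The number of probes is

$$O\big(h\,\beta^{1+17kr}(\log h)^{1+kr}\big)=O(h^{1+\varepsilon}).$$

To find a good probe in the list, choose $w$ with $w\le|Y|<4w$. For $a\le s_i$, choose $u_{i,a}$ with $u_{i,a}\le|M_{i,a}|<4u_{i,a}$. Since $Y$ is a largest cell, $u_{i,a}$ divides $w$.

Apply (3) with $M=M_{i,a}$ and $R=M_{i,1}\cup\dots\cup M_{i,a-1}$. Taking preimages under reduction modulo $\beta u_{i,a}$ preserves density. So the vertices of $X_w$ that yield a set good for $(i,a)$ form a set $V_{i,a}$ of density at least $\rho$.

By (3) with $M=Y$ and $R=\emptyset$, the neighbors of $Y$ in $\Gamma_w$ also have density at least $\rho$. By (E2), the vertices lacking a neighbor in some $V_{i,a}$ have density at most $kr\lambda^2/\rho<\rho$. Hence some $y\in Y$ has a neighbor $z$ that is adjacent in $X_w$ to a vertex of every $V_{i,a}$. These choices give a good probe. □

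**Proof of Theorem 4.1 (continued).** Begin with the assignments $0_S$ for $S\in Q(n,j)$. For each $b=2,4,\dots,n$ and each nonempty union $W$ of at most $j$ of the $b$-blocks, regard $W$ as a union of $r\le2j$ blocks of size $b/2$. Add the assignments given by Lemma 4.2, extended by ones outside $W$. By Lemma 4.1, the result is a test set.

There are at most $(n/b)^j$ sets $W$ for each $b$. So the size is at most

$$q(n,j)+\sum_{b=2,4,\dots,n}(n/b)^j\cdot O(b^{1+\varepsilon}).$$

For $j=1$ this is $O(n^{1+\varepsilon})$. For $j\ge2$, take $\varepsilon=1/2$. The sum is then geometric, and the size is $O(n^j)$. □

### 4.2. Learning from the test set

A read-$k$ target may have $\Omega(n)$ terms, so we cannot afford a new zero test for each of them. We query the test set once and reuse its values. We remove only genuine terms, which keeps the remainder read-$k$, and we charge the cost of finding them to their variables. The binary search and greedy deletion below are familiar devices (cf. [1, 3]).

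**Theorem 4.2.** *Over any field, the read-$k$ subclass has complexity $\Theta(n^d)$ for every fixed $k\ge3$. For $k\le2$, its complexity is at least $n$ and is $O(n^{1+\varepsilon})$ for every fixed $\varepsilon>0$. The upper bounds are attained in deterministic polynomial time.*

**Proof.** The lower bounds follow from Theorem 3.3, part 1.

For the upper bounds, query the test set of Theorem 4.1 with $j=d$. Also query the all-zero assignment, and initialize $H$ to this value, the constant term of the target $F$. We maintain that $H$ consists of terms of $F$ with their true coefficients. Then $R=F-H$ is read-$k$ and has no constant term, and its values on the test set are known.

If these values are all zero, output $H$. Otherwise carry out the following phase, and repeat.

1. Take an assignment $c$ with $R(c)\ne0$. By binary search along a maximal chain from the all-zero assignment to $c$, find a set $U$ and a variable $y\notin U$ with $R(1_U)=0\ne R(1_{U\cup\{y\}})$. Write $R=R|_{y=0}+yP$, where $P$ does not involve $y$. Then $P$ has at most $k$ terms, $P(1_U)\ne0$, and a value of $P$ costs two queries.
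2. Let $P_U$ be the part of $P$ consisting of the terms contained in $U$. Shrink $U$, keeping $P(1_U)\ne0$, until every variable of $U$ occurs in $P_U$.
3. Learn $P_U$ as a function of the variables in $U$, using Theorem 3.1, part 1, with $j=d$. Its values are those of $P$ with all other variables set to $0$. Add $yP_U$ to $H$.

The terms of $yP_U$ are terms of $R$ with the same coefficients, so the invariant is preserved. A phase ending with the set $U$ removes at least $|U|+1$ occurrences of variables from $R$. There are at most $kn$ occurrences in $F$, so

$$\sum_{\text{phases}}(|U|+1)\le kn. \tag{4}$$

In particular there are at most $kn$ phases, and step 1 costs $O(n\log n)$ queries in all. Since $q(|U|,d)\le(|U|+1)^d\le(|U|+1)n^{d-1}$, step 3 costs at most $2k^2n^d$ queries in all. It remains to implement step 2.

Suppose first that $k\ge3$, so that $d\ge2$. In one *pass*, go through the variables $x\in U$ and delete $x$ whenever $P(1_{U-\{x\}})\ne0$. Repeat until a pass deletes nothing. At that point $P(1_{U-\{x\}})=0\ne P(1_U)$ for every $x\in U$, so every $x\in U$ occurs in $P_U$.

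The function $P_U$ can only lose terms, and it stays nonzero. So at most $k-1$ passes change it. The value $P(1_{U-\{x\}})$ is the sum of the coefficients of the terms of $P_U$ that avoid $x$, and thus depends only on $P_U$ and $x$. Hence, once a pass leaves $P_U$ unchanged, a further pass deletes nothing. There are therefore at most $k+1$ passes in a phase, and step 2 costs $O(n^2)=O(n^d)$ queries in all.

Now suppose that $k\le2$, so that $d=1$. Then $P_U$ has one or two coefficients, and their sum is nonzero. So every nonempty subset of these coefficients has a nonzero sum. For $Z\subseteq U$, it follows that $P(1_{U-Z})\ne P(1_U)$ if and only if some variable of $Z$ occurs in $P_U$. Repeated halving finds the set $U'$ of variables occurring in $P_U$ with $O((|U'|+1)\log n)$ queries, and we replace $U$ by $U'$. By (4), this costs $O(n\log n)$ queries in all.

Adding the size of the test set proves the theorem. □

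The test set also settles the nonadaptive problem, where all queries are fixed in advance. The next statement concerns only the number of queries.

**Corollary 4.1.** *Over any field, nonadaptive deterministic identification takes $\Theta(n^{l+1})$ queries for the read-$k$ subclass, for fixed $k\ge2$. For the inductive-read-$k$ subclass it takes exactly $q(n,l+2)$ queries, for all $k\ge1$ and $n\ge2$.*

**Proof.** A fixed set of queries identifies a class exactly when it is a test set for the differences of members of the class.

A difference of read-$k$ functions is read-$2k$, so Theorem 4.1 with $j=l+1$ gives the first upper bound. The matching lower bound is the known one for $k$-term functions [6, 14]. Indeed, for $S\in Q(n,l+1)$, the function $E_{S,n}$ is a difference of two $k$-term functions and is nonzero only at $0_S$.

For the second statement, take the $q(n,l+2)$ functions $E_{S,m(S)}$ from the proof of Theorem 3.3, with $l+1$ in place of $d$. No two are nonzero at the same assignment. Each has at most $2^{l+1}\le2k$ terms with any given last variable, so each is a difference of two inductive-read-$k$ functions. The upper bound is Theorem 4.2 of [13], whose algorithm queries the $(l+2)$-table. □

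## 5. Remarks

Table 1 places our results beside those of [13]. Recall that $d=l+1$ when $k+1$ is a power of two, and $d=l$ otherwise.

Table 1. Function value queries over an arbitrary field, for fixed $k$.

| Subclass | Lower bound from [13] | Upper bound in [13] | Adaptive complexity | Nonadaptive complexity |
|---|---|---|---|---|
| $k$-term | $q(n,l)$ | $q(n,l+1)$ | $(c_k+o(1))\binom nd$ | $q(n,l+1)$ (known) |
| Read-$k$, $k\ge3$ | $q(n,l)$ | $q(n,l+2)$ | $\Theta(n^d)$ | $\Theta(n^{l+1})$ |
| Inductive-read-$k$ | $q(n,l)$ | $q(n,l+2)$ | $(c_k+o(1))\binom n{d+1}$ | $q(n,l+2)$ |

Over GF(2), the earlier lower bound is due to Roth and Benedek [14]. The $k$-term upper bound is due to them and, independently, to Hellerstein and Warmuth [10], who also proved the read-$k$ upper bound. We rely on the account of [10] given in [13]. We know of no later improvement of these bounds in the present model.

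Smaller bounds are known when the model is changed. Schapire and Sellie [15] learn sparse polynomials in polynomial time when equivalence queries are also allowed. Bshouty [4] treats approximate learning under the uniform distribution, and Bshouty and Mazzawi [5] treat constant degree. Erginbas et al. [7] learn $k$-term functions of degree $D$ with $O(kD\log n)$ queries, provided that no nonempty set of coefficients sums to zero. For nonnegative coefficients and $k\le n$, a theorem of Gao and Gao [8] on union sizes implies that the $O(nk)$ bound of [13] has the optimal order. Balkanski, Hanguir and Wang [2] study read-$k$ sets of terms when a query returns their logical OR. None of these results covers exact identification from Boolean values alone with both cancellation and unrestricted degree.

Three questions remain. We have not determined the leading constant for the read-$k$ subclass, nor its exact order for $k\le2$. We have not given a polynomial-time decoder for the nonadaptive read-$k$ queries of Corollary 4.1. Finally, our inductive-read-$k$ lower bound depends on cancellation, so it does not decide whether the bound of about $kn^2/2$ in [13] is optimal for nonnegative coefficients.
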